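# Limits of the Lie bracket criterion for steering ensembles of points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrachev and Sarychev proved that a control-linear system can approximately steer a continual ensemble of points along a diffeotopy, if the velocity of the diffeotopy is approximable by uniformly Lipschitz elements of the Lie algebra of the system. We determine how fast the Lipschitz constants may grow. If accuracy $\varepsilon$ requires a Lipschitz constant of order $\lambda(\varepsilon)$, with $\lambda\ge1$ continuous and nonincreasing, then the criterion remains valid for all systems exactly when $\int_0^1 d\varepsilon/(\varepsilon\lambda(\varepsilon))=\infty$.

We also show that the pathwise Rashevsky–Chow theorem fails for ensembles, even along a rigid rotation. We construct an analytic system on $\mathbb R^3$ with two controls, which is exactly controllable on $N$-point ensembles for every $N$ and whose Lie algebra is dense along every round circle. It can approximately tilt the horizontal unit circle through an angle $t\in[0,\pi]$ if and only if $t\le\pi/4$. The obstruction comes from Bennequin's inequality. For this system, and for smooth diffeotopies starting at a positively transverse knot, a uniform Hölder bound can replace the Lipschitz bound if and only if its exponent is at least $1/2$.

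## 1. Introduction and problem setting

Let $M$ be a complete connected Riemannian manifold. Consider the system
$$\dot x=\sum_{j=1}^s f_j(x)u_j(t),\qquad u\in L_\infty([0,T],\mathbb R^s).\tag{1}$$
We always assume that the $f_j$ are smooth and bounded, together with their covariant derivatives of every order. They generate a Lie algebra $\mathrm{Lie}\{f\}$. The flow of (1) is denoted by $P^u_t$.

Following [1], an *ensemble* is a continuous map from a compact set $\Theta$ to $M$.

**Definition 1.1.** An ensemble $\alpha$ is *approximately steerable* to an ensemble $\omega$ if
$$\inf_u\ \sup_{\theta\in\Theta}d\big(P^u_T(\alpha(\theta)),\omega(\theta)\big)=0 .$$

The choice of $T>0$ is immaterial, since (1) is linear in the control.

**Definition 1.2.** System (1) is *bracket generating at an ensemble* $\gamma$ if the fields $X\circ\gamma$, $X\in\mathrm{Lie}\{f\}$, are uniformly dense among the continuous vector fields along $\gamma$.

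A *diffeotopy* is a family $\gamma_t=R_t\circ\gamma_0$, $t\in[0,T]$, where $R_t$ is the flow of a vector field $Y_t$, with $Y_t$ and $D_xY_t$ jointly continuous. We call it *smooth* if $Y$ is $C^\infty$ in $(t,x)$. Put $\Gamma=\bigcup_t\gamma_t(\Theta)$ and $\|X\|_{1,K}=\sup_K(|X|+|\nabla X|)$. A *rate* is a continuous nonincreasing function $\lambda:(0,1]\to[1,\infty)$.

**Definition 1.3.** The *approximating condition with rate $\lambda$* holds along $\gamma_t$ if there are a compact neighborhood $\mathcal O$ of $\Gamma$ and a constant $C$ such that, for all $t\in[0,T]$ and $\varepsilon\in(0,1]$, some $X\in\mathrm{Lie}\{f\}$ satisfies
$$\sup_\theta|X(\gamma_t(\theta))-Y_t(\gamma_t(\theta))|\le\varepsilon,\qquad \|X\|_{1,\mathcal O}\le C\lambda(\varepsilon).\tag{2}$$

Agrachev and Sarychev [1, Theorem 2] proved that this condition with a *constant* rate makes $\gamma_0$ approximately steerable to $\gamma_T$. They motivate the bound by a planar example, in which a single point is asked to cross an invariant line. That system is not even bracket generating on the plane.

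In finite dimension no bound is needed when the system is bracket generating at every point of the path. It is observed in [1, Section 6] that the proof of this pathwise Rashevsky–Chow theorem does not carry over to ensembles. This leaves two questions. Is the pathwise theorem nevertheless true, at least for systems which control all finite ensembles? Which rates can replace the constant one?

We answer both. Section 2 extends the criterion to all rates of Osgood type. Section 3 presents the counterexample to the pathwise theorem. Section 4 shows that no other rate is admissible, and Section 5 finds the critical Hölder exponent for the counterexample. The formulations are discussed in Section 6, and the proofs occupy Sections 7–10.

The uniform Lipschitz bound is retained in the subsequent work [2]. Systems which control all finite ensembles are constructed in [2, 5]. The recent papers [3, 9] treat approximate controllability on groups of diffeomorphisms. We know of no earlier result which answers either question above.

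Our topological input consists of Bennequin's inequality [4] and standard facts on knots. The closest precedent for our obstruction is due to Dimitroglou Rizell and Sullivan [6], who proved that a Legendrian knot cannot be squeezed onto a non-Legendrian one. We borrow their idea of re-embedding a thin neighborhood of the limit knot and then applying Bennequin's inequality. Here the moving knots are transverse, and the re-embedding is a diffeomorphism of the whole space. As a result we need no hypothesis on the isotopy class of the moving knots inside the neighborhood.

## 2. Criterion of approximate steering with growing Lipschitz constants

**Theorem 1 (Osgood criterion).** *Let system (1) satisfy the approximating condition with rate $\lambda$ along a diffeotopy $\gamma_t$, $t\in[0,T]$. If*
$$\int_0^1\frac{d\varepsilon}{\varepsilon\lambda(\varepsilon)}=\infty,\tag{3}$$
*then $\gamma_0$ is approximately steerable to $\gamma_T$.*

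The proof combines the scheme of [1] with Osgood's classical uniqueness argument.

**Remark 2.1.** The hypothesis is strictly weaker than that of [1]. Take the system $\dot x_1=u_1$, $\dot x_2=e^{-x_1^2}u_2$ studied there. Its Lie algebra consists of the fields $a\partial_1+p(x_1)e^{-x_1^2}\partial_2$, with $p$ a polynomial. Let $\gamma_t(\theta)=(\phi(\theta),e^t\theta)$ for $\theta\in[0,1]$, where $\phi(\theta)=\theta/\log(e/\theta)$. The constant rate fails because $\phi^{-1}$ is not Lipschitz. The rate $\log(e/\varepsilon)$ is achieved, since this number is a Lipschitz constant of $\max(\phi^{-1},\varepsilon)$.

## 3. Failure of the pathwise Rashevsky–Chow theorem: basic example

On $\mathbb R^3$, with points $q=(x,y,z)$, consider the contact form and the frame of its kernel $\xi$ given by
$$\eta=dz+x\,dy-y\,dx,\qquad A=\partial_x+y\partial_z,\qquad B=\partial_y-x\partial_z .$$
Each smooth function $H$ defines a *contact vector field*
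$$X_H=H\partial_z+\tfrac12(AH)B-\tfrac12(BH)A.\tag{4}$$
It is characterized by $\eta(X_H)=H$ and $i_{X_H}d\eta=H_z\eta-dH$. These fields form the Lie algebra of infinitesimal symmetries of $\xi$.

Put $E_1=\partial_x-y\partial_z$, $E_2=\partial_y+x\partial_z$ and $E_3=\partial_z$. These three fields preserve $\eta$, and $[E_1,E_2]=2E_3$. Our system is a Gaussian perturbation of the nonholonomic integrator:
$$\dot q=E_1u_1+(E_2+X_G)u_2,\qquad G=e^{-x^2-y^2-z^2}.\tag{5}$$
It satisfies the boundedness assumption in the invariant metric for which $E_1,E_2,E_3$ are orthonormal. All estimates below take place on compact sets, so we use Euclidean norms.

A *knot* is a smooth embedding $\gamma:S^1=\mathbb R/2\pi\mathbb Z\to\mathbb R^3$. Write $b_\gamma=\eta(\gamma')$, and call $\gamma$ *positive* (positively transverse) if $b_\gamma>0$. Rotating the horizontal unit circle about the $x$-axis gives the knots
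$$\alpha_t(\theta)=(\cos\theta,\ \cos t\sin\theta,\ \sin t\sin\theta),\qquad b_{\alpha_t}(\theta)=\cos t+\sin t\cos\theta.\tag{6}$$

**Theorem 2 (a circle which cannot be turned over).** *System (5) has the following properties.*

1. *For every $N$ it is bracket generating at each ensemble of $N$ distinct points, and it is exactly controllable in the space of such ensembles.*
2. *It is bracket generating at every round circle, and at all knots in some $C^3$-neighborhood of that circle.*
3. *For $t\in[0,\pi]$, the circle $\alpha_0$ is approximately steerable to $\alpha_t$ if and only if $t\le\pi/4$.*

The negative part of the theorem is a case of the following obstruction.

**Proposition 3.1.** *If system (5) approximately steers a positive knot to a knot $\omega$, then $b_\omega\ge0$ everywhere.*

## 4. Sharpness of the criterion

**Theorem 3.** *Let $\lambda$ be any rate for which the integral in (3) converges.*

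1. *There is a diffeotopy of knots from $\alpha_0$ to $\alpha_\pi$ along which system (5) satisfies the approximating condition with rate $\lambda$, and is bracket generating at all instants but one.*
2. *If $\lambda(\varepsilon)=\log^p(e/\varepsilon)$ with $p>1$, this diffeotopy can be chosen smooth and without an exceptional instant.*
3. *For a fixed analytic system on $\mathbb R^4$, there is a diffeotopy $\gamma_t$ of smoothly embedded circles such that the approximating condition holds with rate $\lambda$, the system is bracket generating at every $\gamma_t$, and $\gamma_0$ is not approximately steerable to $\gamma_T$.*

In parts 1 and 2 steering is impossible by Theorem 2. Hence (3) is necessary and sufficient for a rate to give a valid criterion. It remains necessary for systems which control all finite ensembles (part 1). It also remains necessary for systems which are bracket generating along the whole diffeotopy (part 3).

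## 5. Hölder bounds in the basic example

One can also weaken the hypothesis of [1] by keeping the bound uniform and lowering the regularity. For $0<a<1$, the *$a$-Hölder approximating condition* is Definition 1.3 with the second inequality in (2) replaced by $\|X\|_{C^{a}(\mathcal O)}\le C$.

**Theorem 4 (critical exponent).** *Consider system (5).*

1. *Let $a\ge1/2$. If a smooth diffeotopy $\gamma_t$ starts at a positive knot and satisfies the $a$-Hölder approximating condition, then $\gamma_0$ is approximately steerable to $\gamma_T$.*
2. *Let $a<1/2$. There is a smooth diffeotopy of knots from $\alpha_0$ to $\alpha_\pi$, given by trigonometric polynomials in $(t,\theta)$, along which the $a$-Hölder approximating condition holds and the system is bracket generating at every instant.*

## 6. Theorems 1–3 and the Rashevsky–Chow theorem: discussion of the formulations

The Rashevsky–Chow theorem on Banach manifolds [7, 10] requires the bracket generating property at every point of the state space. Theorem 2 does not contradict it. At a knot $\gamma$ tangent to $\xi$, every contact field satisfies $\int d\eta(X_H,\gamma')\,d\theta=0$, so the property fails there. Such knots approximate every knot uniformly [8, Theorem 2.5].

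Theorem 2 shows that these degenerate ensembles cannot be ignored, even though a whole $C^3$-neighborhood of the path avoids them. No finite part of the ensemble detects the obstruction: any finitely many points of $\alpha_0$ can be brought exactly to their positions on $\alpha_\pi$.

One refinement is not settled here. Suppose that control of all finite ensembles and the bracket generating property at every instant are imposed *together*. Then Theorems 1 and 3 show that $\log^p(e/\varepsilon)$ is admissible exactly for $p\le1$, but they do not decide every rate between these powers.

## 7. Proof of Theorem 1

We use the Lie extension theorem [1, Theorem 3] in the following form. If $X_1,\dots,X_l\in\mathrm{Lie}\{f\}$ and the $v_i$ are bounded and measurable, then the time-$T$ map of $\sum v_i(t)X_i$ is a uniform limit, on any compact set, of maps $P^u_T$.

Choose $r\in(0,1)$ so that the balls of radius $2r$ centered on $\Gamma$ are normal and lie in $\mathcal O$. Fix $\varepsilon\le r/2$. A field which satisfies (2) at time $t$ has error at most $2\varepsilon$ at nearby times. As in [1], a finite partition of unity on $[0,T]$ gives a field $X^\varepsilon_t=\sum v_i(t)X_i$ with
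$$\sup_\theta|(X^\varepsilon_t-Y_t)(\gamma_t(\theta))|\le2\varepsilon,\qquad\|X_t^\varepsilon\|_{1,\mathcal O}\le C\lambda(\varepsilon).$$

Let $x(t)$ be a trajectory of $X^\varepsilon_t$, and put $\delta(t)=d(x(t),\gamma_t(\theta))$. While $\delta\le2\varepsilon$, the first variation formula gives, almost everywhere,
$$\dot\delta\le C\lambda(\varepsilon)\delta+2\varepsilon\le2(C+1)\lambda(\varepsilon)\varepsilon .$$
So if $\delta\le\varepsilon$ at some instant, then $\delta\le2\varepsilon$ during a further time $\tau(\varepsilon)=1/(2(C+1)\lambda(\varepsilon))$.

By (3) and monotonicity, $\sum_j\tau(2^{-j})=\infty$. Given a large $J$, choose $K$ with $\sum_{j=J}^K\tau(2^{-j})\ge T$. Starting from $\gamma_0$, apply $X_t^{2^{-j}}$ for time $\tau(2^{-j})$, successively for $j=K,K-1,\dots$, and stop at time $T$.

By induction, the error at the end of stage $j$ is at most $2^{1-j}$, uniformly in $\theta$. The final error is therefore at most $2^{1-J}$. Only finitely many elements of $\mathrm{Lie}\{f\}$ were used, so the Lie extension theorem completes the proof. ∎

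## 8. Proof of Theorem 2

From now on $C$ denotes constants independent of $t$, $\theta$ and the small parameters. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ which equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

### 8.1. The Lie algebra of the system

**Lemma 8.1.** *For system (5), the closure $\mathfrak L$ of $\mathrm{Lie}\{f\}$, in the topology of $C^\infty$ convergence on compact sets, is the algebra of all contact fields.*

*Proof.* The space $\mathfrak L$ is a Lie algebra of contact fields, and $\mathcal H=\{H:X_H\in\mathfrak L\}$ is closed in $C^\infty(\mathbb R^3)$. Since $E_i$ preserves $\eta$, we have $[E_i,X_H]=X_{E_iH}$. Hence $\mathrm{ad}_{f_1}^kf_2=X_{E_1^kG}$ for $k\ge2$.

Let $\nu$ be any compactly supported distribution annihilating $\mathcal H$. The entire function $s\mapsto\langle\nu,G\circ e^{sE_1}\rangle$ has vanishing derivatives of all orders $\ge2$ at $0$. It tends to $0$ as $s\to+\infty$, so it vanishes identically. By the Hahn–Banach theorem, $G\in\mathcal H$.

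Consequently $E_1,E_2,E_3\in\mathfrak L$, and $\mathcal H$ contains every $E_{i_1}\cdots E_{i_k}G$. Analyticity along the flow of $\sum a_iE_i$ gives
$$\big\langle\nu,\ G(x+a_1,\ y+a_2,\ z+a_3+a_2x-a_1y)\big\rangle=0\qquad\text{for all }a\in\mathbb R^3 .$$
Multiply by $e^{i\tau a_3}$ and integrate in $a_3$. After removing nonzero factors we obtain
$$\big\langle e^{-x^2-y^2}\nu,\ \exp\big(-(2a_1+i\tau a_2)x-(2a_2-i\tau a_1)y-i\tau z\big)\big\rangle=0 .$$
This holds for real $(a_1,a_2,\tau)$, and hence for complex ones. The three coefficients in the exponent then fill a neighborhood of $0$ in $\mathbb C^3$. So the Fourier–Laplace transform of $e^{-x^2-y^2}\nu$ vanishes, and $\nu=0$. Thus $\mathcal H=C^\infty(\mathbb R^3)$. ∎

By (4), contact fields take arbitrary values at $N$ distinct points. A dense subspace of $\mathbb R^{3N}$ is the whole space, and the configuration space is connected. Part 1 of Theorem 2 follows from the classical Rashevsky–Chow theorem.

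Lemma 8.1 also lets us verify the approximating conditions using arbitrary smooth contact fields. In doing so we take a large closed ball for $\mathcal O$.

### 8.2. Contact fields along a knot

Let $\gamma$ be a knot, $b=b_\gamma$, and let $W$ be a smooth vector field along $\gamma$. Put
$$g_W=(\eta(W))'+d\eta(W,\gamma').\tag{7}$$
If $W=\partial_t\gamma_t$, then $g_W=\partial_tb_{\gamma_t}$. If $W=X_H\circ\gamma$, then $g_W=H_zb$.

Take tubular coordinates $(\theta,v)\in S^1\times\{|v|<3\}$ in which $\gamma=\{v=0\}$. There are smooth functions $H_W$ and $F$, compactly supported in the tube, such that at the points of $\gamma$
$$H_W=\eta(W),\quad dH_W=g_W\,d\theta-i_Wd\eta,\qquad F=0,\quad dF=\eta-b\,d\theta.\tag{8}$$
Indeed, evaluating these covectors on $\gamma'$ gives the derivatives of the prescribed values. One can therefore take functions affine in $v$, multiplied by $\chi(|v|)$. For a smooth compact family of knots and fields, all these choices can be made smoothly in the parameter.

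**Lemma 8.2.** *If $H=H_W+\mu(\theta)F$ near $\gamma$, then*
$$|X_H\circ\gamma-W|\le C\,|g_W-\mu b|,$$
*where $C$ is independent of $\mu$ and uniform in smooth compact families.*

*Proof.* Along $\gamma$ we have $\eta(X_H-W)=0$. By (8), the restriction of $i_{X_H-W}d\eta$ to $\xi$ equals that of $-(g_W-\mu b)\,d\theta$. The form $d\eta$ is nondegenerate on $\xi$. ∎

**Corollary 8.3.** *If a smooth diffeotopy consists of positive knots, then $\gamma_0$ is approximately steerable to $\gamma_T$.*

*Proof.* Take $W=\partial_t\gamma_t$ and $\mu=g_W/b$. This gives the approximating condition with constant rate. ∎

**Lemma 8.4.** *If the zero set of $b_\gamma$ has measure zero, then (5) is bracket generating at $\gamma$.*

*Proof.* It suffices to approximate a smooth field $W$. For $r>0$ put
$$e_r=\frac{r^2g_W}{b^2+r^2},\qquad m_r=\frac{\int e_r}{\int b^2},\qquad\zeta_r(\theta)=\int_0^\theta(e_r-m_rb^2).$$
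The function $\zeta_r$ is periodic. By dominated convergence $e_r\to0$ in $L_1$ as $r\to0$, so $W_r=W-\zeta_r\partial_z$ tends uniformly to $W$. Moreover,
$$g_{W_r}=g_W-\zeta_r'=\Big(\frac{g_Wb}{b^2+r^2}+m_rb\Big)b .$$
By Lemma 8.2, $W_r$ is the restriction of a contact field. ∎

For a round circle parametrized at constant speed, $b$ is a trigonometric polynomial of degree at most one. Its integral is twice the signed area of the horizontal projection. This area vanishes only if the circle lies in a vertical plane, and then $b\ne0$ where the tangent is vertical. Thus $b\not\equiv0$, and $b,b',b''$ have no common zero.

The latter property is $C^3$-open in $\gamma$ and makes the zero set of $b$ finite. Lemma 8.4 now proves part 2 of Theorem 2.

### 8.3. The obstruction

For a positive knot $L$, the *self-linking number* $\mathrm{sl}(L)$ is the linking number of $L$ with its small push-off along $A$. It is constant in $C^1$-continuous families of positive knots. We use two classical facts.

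**(B)** *Bennequin's inequality* ([4]; see [8, Section 3.1]). Every positive knot satisfies $\mathrm{sl}(L)\le2\,\mathrm{genus}(L)-1$.

**(S)** *Stabilization* (see [8, Section 2.7]). If an open set $U$ meets a positive knot $L$, there is a diffeomorphism $\Psi$ of $\mathbb R^3$, compactly supported in $U$, such that $\Psi\circ L$ is positive and $\mathrm{sl}(\Psi\circ L)=\mathrm{sl}(L)-2$.

In (S) the usual local modification is performed in a Darboux chart in which $L$ is the $z$-axis. The contact dilations $(x,y,z)\mapsto(rx,ry,r^2z)$ make its support as small as desired.

The next lemma is a version, with control of the support, of the standard neighborhood theorem for transverse knots.

**Lemma 8.5.** *Let $\Psi$ be a diffeomorphism compactly supported in an open set $U$, and let $L$ and $\Psi\circ L$ be positive knots. Then there is a diffeomorphism $\Phi$, compactly supported in $U$, such that $\Phi\circ L=\Psi\circ L$ and $\Phi^*\eta$ is a positive multiple of $\eta$ near $L$.*

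*Proof.* Choose tubular coordinates with $\xi=\ker d\theta$ along $L$. At the points of $L$,
$$\Psi^*\eta=b_1(\theta)\big(d\theta+\ell(\theta)\cdot dv\big),\qquad b_1>0,$$
and $\ell=0$ outside the support of $\Psi$. Cut off the field $-(\ell(\theta)\cdot v)\partial_\theta$ to a tube so thin that its support lies in $U$. Its time-one map $S$ fixes $L$ pointwise, and $(\Psi S)^*\eta=b_1d\theta$ along $L$.

Hence some positive multiple $\eta_1$ of $(\Psi S)^*\eta$ equals $\eta$ both at the points of $L$ and outside a compact subset of $U$. Put $\eta_s=(1-s)\eta+s\eta_1$. Since $\Psi S$ preserves orientation, along $L$ we have
$$\eta_s\wedge d\eta_s=(1-s)\,\eta\wedge d\eta+s\,\eta_1\wedge d\eta_1>0 .$$
So all the $\eta_s$ are contact forms in a common neighborhood of $L$.

In that neighborhood define Gray's field $Z_s\in\ker\eta_s$ by requiring $i_{Z_s}d\eta_s=\eta-\eta_1$ on $\ker\eta_s$. It vanishes on $L$ and outside a compact subset of $U$. Cut it off away from $L$, and let $S_s$ be its flow. Near $L$, the form $\partial_s(S_s^*\eta_s)$ is a multiple of $S_s^*\eta_s$. Therefore $S_1^*\eta_1$ is a positive multiple of $\eta$ there. Take $\Phi=\Psi SS_1$. ∎

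*Proof of Proposition 3.1.* The flows of (5) multiply $\eta$ by positive functions. Hence there are positive knots $L_j$, all with the same genus and the same self-linking number, which converge uniformly to $\omega$. Suppose that $b_\omega(\theta_0)<0$.

A short arc $I$ of $\omega$ around $\omega(\theta_0)$, traversed backwards, is part of some positive knot $K$. To construct $K$, start from a slightly longer reversed arc and extend its horizontal projection to a closed curve with $\oint(x\,dy-y\,dx)$ large. Extend its function $b$ to a positive function with the same integral, and recover $z$ from $z'=b-xy'+yx'$. This gives a closed positive immersed curve. A generic $C^1$-small perturbation outside $I$ makes it embedded.

Choose a neighborhood $U$ of $\omega(\theta_0)$ which meets $K$ and $\omega$ only in the interior of $I$, and fix $m\ge1$. Apply (S) $m$ times, and then Lemma 8.5. We obtain a diffeomorphism $\Phi$, compactly supported in $U$, with
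$$\mathrm{sl}(\Phi\circ K)=\mathrm{sl}(K)-2m .$$
The form $\Phi^*\eta$ is a positive multiple of $\eta$ on an open set $\mathcal V$ which contains $K$ and the complement of the support of $\Phi$. In particular, $\mathcal V$ contains $\omega$.

On $\mathcal V$, the field $\Phi^*A$ is a nowhere vanishing section of $\xi$. Let $\psi:\mathcal V\to S^1$ be its angle in the frame $(A,B)$. For a positive knot $L\subset\mathcal V$, this frame is a positively oriented normal frame. Since $\Phi$ preserves linking numbers,
$$\mathrm{sl}(\Phi\circ L)=\mathrm{sl}(L)+\deg(\psi\circ L).\tag{9}$$
Thus $\deg(\psi\circ K)=-2m$. The angle $\psi$ vanishes outside $U$, and $\omega$ traverses $I$ in the direction opposite to $K$. Therefore $\deg(\psi\circ\omega)=2m$.

For large $j$ the knot $L_j$ lies in $\mathcal V$ and is homotopic to $\omega$ there. The diffeomorphism $\Phi$ preserves genus, so (9) and (B) give
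$$\mathrm{sl}(L_j)+2m=\mathrm{sl}(\Phi\circ L_j)\le2\,\mathrm{genus}(L_j)-1 .$$
Neither $\mathrm{sl}(L_j)$ nor $\mathrm{genus}(L_j)$ depends on $j$, while $m$ is arbitrary. This is a contradiction. ∎

It remains to prove part 3 of Theorem 2. By (6), $\min b_{\alpha_t}=\cos t-\sin t$ for $t\in[0,\pi]$. Corollary 8.3 gives approximate steering for $t<\pi/4$, and the case $t=\pi/4$ follows by passing to the limit. For $\pi/4<t\le\pi$ the minimum is negative, and Proposition 3.1 applies. ∎

## 9. Proof of Theorem 3

By the isotopy extension theorem, any smooth family of knots is a smooth diffeotopy.

Define the continuous function $V(s)=\min\{\sqrt s,\ s\lambda(\sqrt s)\}$ on $(0,1]$, with $V(0)=0$. Then
$$\int_0^1\frac{ds}{V(s)}<\infty,\qquad\text{and}\qquad V(s)>\varepsilon\ \Longrightarrow\ \frac{V(s)}s\le\lambda(\varepsilon).\tag{10}$$
The first assertion follows from the convergence of the integral in (3). For the second, note that $V(s)>\varepsilon$ forces $\sqrt s>\varepsilon$.

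### 9.1. Passing through a knot tangent to $\xi$

For $\sigma\in[-1,1]$ put
$$\beta_\sigma(\theta)=\Big(\cos\theta,\ \ \sigma\sin\theta+(1-\sigma^2)\sin2\theta,\ \ (1-\sigma^2)\big(\tfrac23\sin^3\theta-2\sin\theta\big)\Big).$$
We have $\beta_1=\alpha_0$ and $\beta_{-1}=\alpha_\pi$. For $|\sigma|<1$ the projection to the $(x,z)$-plane is already an embedding. Direct computation gives
$$xy'-yx'=\sigma+2(1-\sigma^2)\cos^3\theta,\qquad z'=-2(1-\sigma^2)\cos^3\theta .$$
Thus $b_{\beta_\sigma}\equiv\sigma$, and (5) is bracket generating at $\beta_\sigma$ for $\sigma\neq0$.

For $W=\partial_\sigma\beta_\sigma$ we have $g_W=1$. If $\sigma\ne0$, Lemma 8.2 with $\mu=1/\sigma$ extends $W$ to a contact field of $C^1$-norm at most $C/|\sigma|$.

Define $\sigma(t)$ by $t=\int_{\sigma(t)}^1ds/V(|s|)$. By (10), this is a $C^1$ function which decreases strictly from $1$ to $-1$ in finite time, and $\dot\sigma=-V(|\sigma|)$. Let $\gamma_t=\beta_{\sigma(t)}$.

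Put $C_0=\max(1,\sup|W|)$ and slow down time by the factor $C_0$. The velocity of $\gamma_t$ then has size at most $V(|\sigma|)$. If $V(|\sigma|)\le\varepsilon$, the zero field satisfies (2). Otherwise the exact contact extension of the velocity has norm at most $CV(|\sigma|)/|\sigma|\le C\lambda(\varepsilon)$. This proves part 1.

### 9.2. Flattening the rotation

Let $h$ be a smooth, odd, strictly increasing function with $h(1)=1$. Put $c(t,\theta)=\cos t+\sin t\cos\theta$, and let $\bar h(t)$ be the mean of $h(c(t,\cdot))$. For $t\in[0,\pi]$ define
$$\gamma_t(\theta)=\Big(\cos\theta,\ \ \bar h(t)\sin\theta,\ \ \int_0^\theta\big(h(c(t,s))-\bar h(t)\big)\,ds\Big).\tag{11}$$
Then $\gamma_0=\alpha_0$ and $\gamma_\pi=\alpha_\pi$.

For $0<t<\pi$, the derivative $z'$ is even in $\theta$. On $[0,\pi]$ it is strictly decreasing and has mean zero. So $z$ is odd and positive on $(0,\pi)$, and $z'$ does not vanish at $0$ or $\pi$. Since $x=\cos\theta$, each $\gamma_t$ is a knot.

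For $W=\partial_t\gamma_t$ we have
$$b=h(c),\qquad g_W=h'(c)\,\partial_tc .$$
The function $b$ has at most two zeros, so (5) is bracket generating at every $\gamma_t$.

Choose an integer $k\ge1$ with $1+2/k\le p$, and take $h(c)=\operatorname{sgn}(c)\exp(1-|c|^{-k})$. For $0<r\le1$ put
$$\mu=\big(1-\chi(c/r)\big)\frac{h'(c)}{h(c)}\,\partial_tc,\qquad H=H_W+\mu(\theta)\,F\,\chi(|v|/r).$$
Since $|h'/h|=k|c|^{-k-1}$, we have $|\partial_\theta^i\mu|\le Cr^{-k-1-i}$ for $i\le2$. Since $F$ vanishes on the knot, the derivatives of order $i\le2$ of $F\chi(|v|/r)$ are $O(r^{1-i})$. Hence
$$\|X_H\|_{1,\mathcal O}\le Cr^{-k-2}.$$
By Lemma 8.2,
$$|X_H\circ\gamma_t-W|\le C\sup_{|c|\le2r}|h'(c)|\le Ce^{-(3r)^{-k}} .$$
Choose $r$ by $(3r)^{-k}=\log(C'/\varepsilon)$, with $C'$ large. The error is then at most $\varepsilon/2$, and the norm is at most $C\log^{1+2/k}(e/\varepsilon)$. This proves part 2.

### 9.3. Growing a knot from a point

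On $\mathbb R^3\times\mathbb R$, with points $(q,w)$, consider the system generated by
$$\partial_{q_i},\qquad G(q)\partial_{q_i}\quad(i=1,2,3),\qquad G(q)\partial_w .$$
It is a variant of the Gaussian system of [2]. All elements of its Lie algebra have coefficients depending only on $q$. The Lie algebra contains every field whose coefficients are polynomials in $q$ multiplied by $G$. It is therefore $C^1$-dense, on compact sets, among the smooth fields independent of $w$. By the Stone–Weierstrass theorem, the system is bracket generating at each ensemble whose projection to $\mathbb R^3$ is injective.

We reverse the classical trick of pulling a knot tight. Choose a smooth embedding $\gamma_0=(q_0,w_0):S^1\to\mathbb R^4$ such that:

- $q_0$ is a homeomorphism onto a smooth simple plane curve, and $q_0'\ne0$ for $\theta\ne0$;
- $q_0=(\theta^3,0,0)$ and $w_0=\theta$ for $|\theta|\le3/2$;
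- $|q_0|>2$ for all other $\theta$.

Let $\kappa:\mathbb R\to\mathbb R^3$ be a smooth long trefoil, with $\kappa(s)=(s,0,0)$ for $|s|\ge1$ and $|\kappa(s)|\le1$ for $|s|\le1$. For $0<\rho\le1$ put $q_\rho(\theta)=\rho\,\kappa(\theta^3/\rho)$ if $|\theta|\le3/2$, and $q_\rho=q_0$ elsewhere.

Let $\rho(t)$ increase from $0$ to $1$ according to $t=\int_0^{\rho(t)}ds/V(s)$, and set $\gamma_t=(q_{\rho(t)},w_0)$. Each $\gamma_t$ is a smooth embedding with injective projection, so the system is bracket generating at it.

The function $n(s)=\kappa(s)-s\kappa'(s)$ vanishes for $|s|\ge1$. The family $\gamma_t$ is generated by
$$Y_t(q,w)=\dot\rho\,\chi(|q|)\,\big(n(w^3/\rho),0\big),\qquad Y_0=0 .$$
We have $|Y_t|+|DY_t|\le C\dot\rho\,\rho^{-1/3}\le C\rho^{1/6}$. Thus $Y_t$ and $DY_t$ are continuous also at $t=0$, and $\gamma_t$ is a diffeotopy.

Choose a smooth field $Z$ on $\mathbb R^3$, supported in $\{|q|\le2\}$, with $Z\circ\kappa=n$. For $t>0$ the field $(\dot\rho\,Z(q/\rho),0)$ is independent of $w$ and equals $Y_t$ on $\gamma_t$. Its $C^1$-norm is at most $CV(\rho)/\rho$. After slowing down time by a constant factor, the velocity has size at most $V(\rho)$. As in Section 9.1, (10) gives the approximating condition with rate $\lambda$.

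Finally, the flows of the system project to isotopies of $\mathbb R^3$. So the projection of every ensemble attainable from $\gamma_0$ parametrizes a smooth unknot. Suppose it were uniformly close to the trefoil $q_1$. Then this unknot would lie in a tubular neighborhood of the trefoil and generate its first homology. By Schubert's theorem [11], a knot with this property has genus at least that of the core, and so is knotted. This contradiction proves part 3. ∎

## 10. Proof of Theorem 4

### 10.1. Exponents $a\ge1/2$

It suffices to treat $a=1/2$. By Corollary 8.3, we need only show that all the $\gamma_t$ are positive. The argument uses the familiar subelliptic gain of half a derivative in the direction of $[A,B]$.

Let $X=X_H$ satisfy the uniform $C^{1/2}(\mathcal O)$ bound. Write $e_z=(0,0,1)$ and $D_\delta(q)=H(q+\delta e_z)-H(q)$. By (4), $AH=2\,dy(X)$ and $BH=-2\,dx(X)$. Since $A$ and $B$ commute with $\partial_z$,
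$$|AD_\delta|+|BD_\delta|\le C\sqrt\delta$$
in a fixed neighborhood of $\Gamma$, for all small $\delta$.

One can pass from $q$ to $q+\delta e_z$ by following the fields $\pm A,\pm B$ around a square of side $\sqrt{\delta/2}$. Hence, for $q\in\Gamma$,
$$|D_{2\delta}(q)-2D_\delta(q)|=|D_\delta(q+\delta e_z)-D_\delta(q)|\le C\delta .$$
Divide by $2\delta$ and sum over the dyadic scales from $\delta$ up to a fixed one. As $H=\eta(X)$ is uniformly bounded, we get $|D_\delta|\le C\delta\log(1/\delta)$ on $\Gamma$.

Put $H^\delta(q)=\delta^{-1}\int_0^\delta H(q+se_z)\,ds$. The field $X_{H^\delta}$ is the corresponding average of the translates of $X$, and $H_z^\delta=D_\delta/\delta$. So on $\Gamma$
$$|X_{H^\delta}-X|\le C\sqrt\delta,\qquad|H^\delta_z|\le C\log(1/\delta).$$

At time $t$ choose $X$ with accuracy $\varepsilon=\sqrt\delta$. The field $W=\partial_t\gamma_t-X_{H^\delta}\circ\gamma_t$ is $O(\sqrt\delta)$, and $g_W=\partial_tb-H_z^\delta b$. Integrating (7) gives, for $\ell\le1$,
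$$\Big|\int_\theta^{\theta+\ell}\big(\partial_tb-H^\delta_zb\big)\Big|\le C\sqrt\delta .$$
Both $b$ and $\partial_tb$ are uniformly Lipschitz in $\theta$. Therefore, at the point $(t,\theta)$,
$$|\partial_tb|\le C\ell+C(|b|+\ell)\log(1/\delta)+C\sqrt\delta/\ell .$$

When $b$ is positive and small, take $\ell=b$ and $\delta=b^4$. This yields
$$|\partial_tb|\le Cb\log(1/b).$$
So $\log\log(1/b)$ has a bounded time derivative while $b$ is small and positive. Hence $b$ cannot reach zero in finite time, which proves part 1.

### 10.2. Exponents $a<1/2$

Use the diffeotopy (11) with $h(c)=c^m$, where $m\ge3$ is odd and $m(1-2a)>1$. It is given by trigonometric polynomials, and (5) is bracket generating at every $\gamma_t$. Let $W=\partial_t\gamma_t$. For $j\ge-1$ put
$$\mu_j=\big(\chi(2^jc)-\chi(2^{j+1}c)\big)\frac{m\,\partial_tc}{c},\qquad r_j=2^{-m(j+1)},$$
$$\phi_j=\mu_j(\theta)\chi(|v|/r_j),\qquad\psi_j=F\,\chi(F/r_j^2),\qquad K_j=\phi_j\psi_j .$$

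Near the knot, the function $H=H_W+\sum_{j<J}K_j$ equals $H_W+\mu F$, with $\mu=\sum_{j<J}\mu_j$. Since $|c|<2$, the sum telescopes and
$$g_W-\mu b=\chi(2^Jc)\,g_W=O(2^{-J(m-1)}).$$
By Lemma 8.2, $X_H\circ\gamma_t\to W$ uniformly as $J\to\infty$. It remains to bound the Hölder norms independently of $J$.

The derivatives of $\phi_j$ of order $i\le2$ are $O(2^jr_j^{-i})$. On the support of $\phi_j$ we have $|b(\theta)|+|v|\le Cr_j$. By (8), $dF|_\xi=-b\,d\theta|_\xi$ along the knot, so $|AF|+|BF|\le Cr_j$ on this support. Consequently, on the same set,
$$|\psi_j|\le Cr_j^2,\qquad|\nabla\psi_j|\le C,\qquad|A\psi_j|\le Cr_j,\qquad|\nabla A\psi_j|\le C/r_j,$$
and likewise with $B$ in place of $A$.

Formula (4) and the Leibniz rule now give
$$\sup|X_{K_j}|\le C2^jr_j,\qquad\sup|\nabla X_{K_j}|\le C2^j/r_j .$$
By interpolation, $\|X_{K_j}\|_{C^a}\le C2^jr_j^{1-2a}$. These bounds are summable because $m(1-2a)>1$. Together with Lemma 8.1, this proves part 2. ∎
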